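# Impact of Correlated Arms on Representation Learning in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $T$ linear bandits in dimension $d$ that share a rank-$k$ representation, run for $N$ rounds, and offer $K$ arms with Gaussian marginals. Yang, Hu, Lee and Du (2021) state that in this model a greedy algorithm with $O(\log\log N)$ batches has regret $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$. We show that this fails when the arms are correlated: on jointly Gaussian contexts that are i.i.d. over rounds, the algorithm can lose a factor of $K$. We then restore the stated rate and batch count by exploring only $O(\log K)$ directions per task. When the correlations may change over time, no algorithm can achieve both. For coefficients of norm at most $\rho$ and $M\gtrsim\log\log N$ batches, we prove that the minimax regret is

$$
\widetilde\Theta\Big(T\sqrt{kN}+\sqrt{dkNT}+T\min\big\{K\sqrt N/M,\ \rho^{1/3}(N/M)^{2/3}\big\}\Big).
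$$

With many arms, the number of batches needed for the stated rate therefore grows as $N^{1/4}$.

## 1 Introduction

A shared representation lets related bandit tasks pool their data. Yang et al. (2021) quantified this benefit for linear bandits. Their algorithm, MLinGreedy, fits a low-rank model about $\log\log N$ times and otherwise acts greedily. Its stated regret is $\widetilde O(T\sqrt{kN}+\sqrt{dkNT})$, against $\widetilde O(T\sqrt{dN})$ for solving the tasks separately.

Their Assumption 2 asks that each context be *marginally* Gaussian, and it leaves the joint law of the arms free. This freedom is useful, since the arms of a round often describe the same user or patient. Their analysis, however, needs the *selected* contexts to cover every direction (their Lemma 3), and selection depends on the joint law. This leads to our question.

> **What do Gaussian marginals alone guarantee for representation learning in bandits?**

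**Our Contributions.**

- We give a counterexample to Theorem 1 of Yang et al. as stated. The arms are the vertices of a randomly rotated regular polygon, and MLinGreedy can be within a constant factor of never learning at all.
- We prove that any selection rule leaves at most $O(\log K)$ directions poorly covered. Exploring these directions gives the stated regret with the same number of batches, for every fixed joint law.
- For joint laws that change over time, we prove upper and lower bounds that match up to logarithms in all of $N,T,d,k,K,M,\rho$. The lower bound uses jointly Gaussian contexts that are independent over rounds. The upper bound allows an adaptive adversary to choose the correlations.

The counterexample needs correlated arms. It does not contradict the guarantee of Yang et al. if one also assumes that the arms are independent.

**Organization.** Sections 2 and 3 cover earlier work and the model. Section 4 treats a fixed joint law, Section 5 treats changing laws, and Section 6 lists open problems. All proofs are in the appendices.

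## 2 Related Work

Hu et al. (2021) allow arbitrary action sets in multi-task linear bandits and obtain $\widetilde O(T\sqrt{dkN}+d\sqrt{kNT})$, which is $\sqrt d$ times the rate above. Yang et al. (2022) sharpen the infinite-action bound for the unit ball. Cella et al. (2023) study a greedy trace-norm method under further conditions on the arm distribution. General reductions to regression (Simchi-Levi and Xu, 2022) pay a factor $\sqrt K$. Unrestricted adaptive contexts cost $\Omega(d^{3/4}\sqrt N)$ even for one task with $K=d$ (Jin, 2026).

Sufficient conditions for greedy play appear in Kannan et al. (2018), Oh et al. (2021) and Ichikawa et al. (2024). Yang et al. refer to Han et al. (2020) for their coverage lemma. The current version of that paper assumes independent arms, so our example does not apply to it. Lemma 1 in the arXiv version of Ren and Zhou (2020) allows correlated arms. Its first item asserts constant coverage for Gaussian marginals, which our example contradicts. Its second item gives coverage of order $K^{-2}$, which our example shows is sharp.

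For one task and the target $\widetilde O(\sqrt{dN})$, $O(\log\log N)$ batches suffice with i.i.d. contexts (Ruan et al., 2021). Adversarial contexts require order $\sqrt N$ batches in fixed dimension (Han et al., 2020). Our lower bound uses Han et al.'s idea of making a new direction matter inside a batch. We combine it with the tradeoff between information and reward in Hao et al. (2020), and with the geometry of the sphere in Rusmevichientong and Tsitsiklis (2010).

Our algorithms borrow the log-determinant sampling rule of Foster et al. (2020), the induction over epochs of Simchi-Levi and Xu (2022), and the decorrelating weights of Deshpande et al. (2018). We also use the determinant-doubling argument of Abbasi-Yadkori et al. (2011). The new ingredient in the upper bounds is the reduction of exploration to $O(\log K)$ dimensions.

## 3 Preliminaries

**Notation.** We write $P_H$ for the orthogonal projection onto $H$, and $\|v\|_A^2=v^\top Av$. The symbol $\lesssim$ hides constants, and $\widetilde O$ also hides powers of $\log(NTK)$.

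**Problem Setup.** In round $n$, each task $t$ displays contexts $x_{n,t,1},\dots,x_{n,t,K}\in\mathbb R^d$. The player picks an arm $a_{n,t}$ in every task and earns $\langle x_{n,t,a_{n,t}},\theta_t\rangle+\varepsilon_{n,t}$. Given the past and the current contexts and actions, the noises are independent, centered and 1-sub-Gaussian. The regret is

$$
R^{N,T}=\sum_{n,t}\max_a\langle x_{n,t,a}-x_{n,t,a_{n,t}},\theta_t\rangle .
$$

An *$M$-batch algorithm* divides the rounds into at most $M$ intervals. It sees contexts as they arrive, but it sees rewards only when an interval ends. It chooses the length of each interval just before that interval begins, using everything seen so far.

**Assumptions.**

**Assumption 1 (Shared Representation).** The matrix $\Theta=[\theta_1,\dots,\theta_T]$ lies in the set $\mathcal P$ of matrices with rank at most $k$ and column norms at most $\rho$, where $\rho\le1$.

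**Assumption 2 (Gaussian Marginals).** Conditionally on everything before round $n$, each $x_{n,t,a}$ has law $\mathcal N(0,\Sigma_t)$, where $I\preceq\Sigma_t\preceq\kappa I$ for a constant $\kappa$.

The player knows $k,\rho,\kappa$. It knows neither $\Sigma_t$ nor the joint law of the contexts. An instance is *stationary* if the contexts of each round are independent of the past and have the same joint law in every round.

Our contexts are those of Yang et al. multiplied by a factor of order $\sqrt d$, so their unit-norm coefficients correspond to $\rho\asymp d^{-1/2}$. Put

$$
D=k(1+d/T),\qquad M_0=\lceil\log_2\log_2N\rceil .
$$

Their rate is then $T\sqrt{DN}$, up to a constant. Throughout, we assume

$$
K\ge2,\qquad 2\le k\le\min\{d,T\},\qquad N\ge\max\{d^2,D/\rho^2\}.
$$

Since $D\le2d$, in their scaling the last condition is their $N\ge d^2$, up to a constant.

## 4 Main Results for Stationary Setting

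MLinGreedy ends its epochs at rounds $N^{1-2^{-j}}$ for $1\le j<M_0$, and at round $N$. After each epoch it computes a rank-$k$ least-squares fit to that epoch's data, and it plays greedily for this fit in the next epoch. Ties are broken by index or uniformly at random.

Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$. For $J\le K$, the *$J$-gon* contexts are

$$
x_a=(e^{2\pi ia/J}z,\ y),\qquad a\in[K],\qquad (z,y)\sim\mathcal N(0,I_d). \tag{1}
$$

They are jointly Gaussian, and each has law $\mathcal N(0,I_d)$. A greedy player whose estimate points along $u\in\mathbb C$ always selects a vertex within angle $\pi/J$ of $u$. The selected contexts thus have variance only of order $J^{-2}$ along $iu$, which is the direction needed to correct $u$.

**Theorem 1 (Lower Bound for MLinGreedy).** There is a constant $C$ such that, if $T\ge3$ and $N\ge Cd(d+\log T)$, then on some stationary instance with jointly Gaussian contexts MLinGreedy has

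$$
\mathbb E[R^{N,T}]\gtrsim T\min\{K\sqrt N,\ \rho N/D\}.
$$

For example, take $k=2$, $T=d$, $K=d^2$, $N=d^5$ and $\rho=d^{-1/2}$. These values meet the hypotheses of Yang et al., whose bound is $\widetilde O(d^{3.5})$. The actual regret is $\Omega(d^{5.5})=\Omega(\rho TN)$, the same order as always playing arm 1.

The repair rests on a counting principle. A Gaussian vector is unusually short on a given $h$-dimensional subspace with probability $e^{-\Omega(h)}$. A choice among $K$ vectors can therefore suppress only $O(\log K)$ dimensions. Set

$$
h=\min\{d,\lceil2\log K\rceil\},\qquad L=C_0\log(NTK),\qquad N_j=2\big\lceil L^2N^{1-2^{-j}}\big\rceil,
$$

where $C_0$ is a large constant depending on $\kappa$. We use three operations.

- The *blind subspace* of a set of selected contexts is spanned by eigenvectors for the $h$ smallest eigenvalues of their Gram matrix.
- The *low-rank fit* minimizes the squared loss over a smallest $1/N$-net $\mathcal P_0\subset\mathcal P$ in Frobenius norm.
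- The *sampling rule* $p(\vartheta,H,\gamma)$ uses the estimated gaps $\hat g_a=\max_b\langle x_b-x_a,\vartheta\rangle$ and the features $\phi_a=P_Hx_a$. It is a distribution on arms that minimizes $\gamma\sum_ap_a\hat g_a-\log\det\sum_ap_a\phi_a\phi_a^\top$. The determinant is taken on the span of the $\phi_a$.

**Algorithm 1.** Start with $\hat\Theta=0$. Let $\gamma_1=1$ and $\gamma_{j+1}=\sqrt{N_j/D}$. Epoch $j$ is one batch of $N_j$ rounds, and play stops at round $N$.

1. In the first half of the epoch, play greedily for $\hat\theta_t$ in each task.
2. Let $H_t$ be the blind subspace of the contexts just selected in task $t$.
3. In the second half, draw arms from $p(\hat\theta_t,H_t,\gamma_j)$.
4. Replace $\hat\Theta$ by the low-rank fit to the whole epoch.

**Theorem 2 (Regret of Algorithm 1).** Algorithm 1 uses at most $M_0$ batches. On every stationary instance,

$$
\mathbb E[R^{N,T}]=\widetilde O(T\sqrt{kN}+\sqrt{dkNT}).
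$$

This rate is optimal up to logarithms (Lemma 1). Correlations that stay fixed therefore cost at most a logarithmic factor.

## 5 Extension to Non-Stationary Setting

Now let the joint law vary with the round and the history. A direction that is costly to measure may suddenly decide which arm is best. The resulting cost per task turns out to be

$$
\Gamma=\min\big\{K\sqrt N/M,\ \rho^{1/3}(N/M)^{2/3}\big\}.
$$

The first expression is the cost of relying on the weak coverage that comes for free. The second is the cost of exploring in advance.

**Algorithm 2.** Epoch $j$ has $n_j=N_{\lceil j/2\rceil}$ rounds. It is split as evenly as possible into $\lfloor M/(2M_0)\rfloor$ batches, and play stops at round $N$. Set

$$
m=\lceil L^2\max\{d,\Gamma/\rho\}\rceil,\qquad m_j=\min\{m,n_j\},\qquad \lambda_j=L^{-2}\max\{m_j,n_j/K^2\}.
$$

Play arm 1 throughout epochs 1 and 2, and in the first $m_j$ rounds of each later epoch. Call these rounds *forced*. The other rounds of epoch $j\ge3$ are handled in three stages.

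**Stage 1: Estimating the Covered Part.** From epoch $j-2$, compute the low-rank fit $\hat\Theta$ and the blind subspaces $H_t$. Keep $b_t=P_{H_t^\perp}\hat\theta_t$.

**Stage 2: Locating the Blind Part.** Let $(x_s,r_s)$ be the selected contexts and rewards of task $t$ in epoch $j-1$. For each vector $v$ of an orthonormal basis of $H_t$, compute

$$
u_0=v,\qquad w_s=\frac{\langle u_{s-1},x_s\rangle}{\lambda_{j-1}+\|x_s\|^2},\qquad u_s=u_{s-1}-w_sx_s. \tag{2}
$$

Estimate $\langle v,\theta_t\rangle$ by $\sum_sw_sr_s$. Let $\mathcal C_t\subset H_t$ be the ball of radius $\omega=2\sqrt{hL/\lambda_{j-1}}$ around the resulting point.

**Stage 3: Playing a Low-Dimensional Bandit.** Before each batch, choose $\hat\beta_t\in\mathcal C_t$ to minimize the squared loss of $b_t+\hat\beta_t$ on the task's earlier unforced rounds of epoch $j$. Draw arms from $p(b_t+\hat\beta_t,H_t,\sqrt{n_{j-2}/D})$.

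**Theorem 3 (Regret of Algorithm 2).** If $M\ge2M_0$, then Algorithm 2 uses at most $M$ batches. Under Assumptions 1 and 2,

$$
\mathbb E[R^{N,T}]=\widetilde O(T\sqrt{DN}+T\Gamma).
$$

The next theorem shows that neither term can be improved.

**Theorem 4 (Lower Bound for Non-Stationary Setting).** For every $M\ge1$ and every $M$-batch algorithm, there is an instance satisfying Assumptions 1 and 2 on which

$$
\mathbb E[R^{N,T}]\gtrsim T\sqrt{DN}+\frac{T\Gamma}{(\log K)^{1/6}}.
$$

Its contexts are jointly Gaussian and independent across rounds and tasks. If $T\ge4M$, the bound holds even for a player who may request all outstanding rewards at any $M-1$ moments, including after seeing the current contexts.

Together, the theorems show that the number of batches needed for regret $\widetilde O(T\sqrt{DN})$ is

$$
\widetilde\Theta\Big(1+\min\big\{K/\sqrt D,\ (\rho^2N/D^3)^{1/4}\big\}\Big).
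$$

They also identify a regime in which sharing does not help. Suppose that $M\ge2M_0$ is polylogarithmic, $K\ge\sqrt d$, and $N\ge d^3/\rho^2$. Then $T\Gamma$ dominates for every $k$, up to logarithms. Tasks with a rank-two representation are then as hard as unrelated tasks.

## 6 Conclusion

Gaussian marginals suffice for the rate of Yang et al., provided that the player explores a few directions. When the correlations change, the player may also need polynomially many updates. Three questions remain.

**Efficient Algorithms.** Our low-rank fit is an exhaustive search. We do not know whether our bounds can be attained in polynomial time.

**Very Few Batches.** Theorem 4 holds for every $M$, but we match it only for $M\ge2M_0$.

**Other Marginals.** Our upper bounds use tail and small-ball estimates for single arms. It would be interesting to find the tradeoff when these estimates are weaker.

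## A Proof of Theorem 1

In all lower bounds, the noise is standard Gaussian and contexts are drawn independently for each round and task. The first lemma is the lower bound of Yang et al. (2021, Theorem 2). We include a proof for our normalization.

**Lemma 1.** Every algorithm has expected regret $\Omega(T\sqrt{DN})$ on some stationary instance with jointly Gaussian contexts.

*Proof.* Use $x_a=(-1)^az$ with $z\sim\mathcal N(0,I_d)$. Divide the tasks into groups of size at most $g$. Give each group the coefficient $\theta=(s,0)/(2\sqrt{gN})$, with an independent uniform $s\in\{\pm1\}^p$. Take either $(p,g)=(k,1)$, or $(p,g)=(d,\lceil T/k\rceil)$ with at most $k$ groups. Both choices satisfy Assumption 1.

Multiplying each reward by the chosen sign gives regression data whose law does not depend on the player. Their mutual information with $s$ is at most $gN\|\theta\|^2/2=p/8$. By Pinsker's inequality and independence of the coordinates, the posterior mean $\bar s$ at any round satisfies $\mathbb E\|\bar s\|^2\le p/4$.

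The best arm earns $\sqrt{2/\pi}\,\|\theta\|$ in expectation, so the player earns at most half of this. The regret is thus $\Omega(T\sqrt{Np/g})$. Take the better of the two choices. ∎

*Proof of Theorem 1.* Let $J=\min\{K,\lfloor c_0\rho\sqrt N/D\rfloor\}$ for a small constant $c_0$. If $J<500$, Lemma 1 suffices. Otherwise use the $J$-gon (1).

Up to rounding, the last two epochs begin at $N/q^2$ and $N/q$, where $q=N^{2^{1-M_0}}\in(2,4]$. Both have at least $N/6$ rounds. Let $n$ be the length of the first of them.

Give $\lfloor T/3\rfloor$ tasks the coefficient $\rho e_1$, and give as many the coefficient $\rho e_2$. Give the remaining *small* tasks the coefficient $\mu e_1$, where $\mu=J/(100\sqrt n)\le\rho$. We use a prime for the first two coordinates and a double prime for the rest.

**Step 1: the design.** Condition on the history before the penultimate epoch. Suppose that the planar part of task $t$'s estimate is nonzero, with direction $u_t$. The selected context is then $(u_t|z|e^{i\varphi},y)$, where $\varphi$ is uniform on $[-\pi/J,\pi/J]$ and independent of $(|z|,y)$. In the basis $(u_t,iu_t,e_3,\dots,e_d)$, its second moment is

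$$
S_t=\operatorname{diag}(s_1,s_2,1,\dots,1),\qquad 1\le s_1\le2,\qquad J^{-2}\le s_2\le7J^{-2}.
$$

If the planar part is zero, all arms tie. The selected context is then standard Gaussian, and we put $S_t=I$.

In both cases $S_t^{-1/2}x$ has identity second moment and bounded sub-Gaussian norm. A matrix with $n$ independent such rows has all singular values in $\sqrt n\pm O(\sqrt d+r)$ with probability $1-2e^{-r^2}$ (Vershynin, 2012, Theorem 5.39). Hence, with probability at least $0.9$, the matrices

$$
G_t=(nS_t)^{-1/2}\Big(\sum xx^\top\Big)(nS_t)^{-1/2}
$$

all satisfy $\|G_t-I\|\le\eta$, where $\eta\lesssim\sqrt{(d+\log T)/n}$. Condition on such a design. By taking $C$ large, we make $\eta\sqrt D$ as small as we wish, and in particular $\eta\le0.1$.

**Step 2: the fit nearly contains the plane.** Let $\hat\Theta$ be the new fit, and put

$$
\delta_t=(nS_t)^{1/2}(\hat\theta_t-\theta_t),\qquad \xi_t=(nS_t)^{-1/2}\sum\varepsilon x .
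$$

Let $\Delta$ and $\Xi$ be the matrices with these columns. The fit minimizes $\sum_t(\delta_t^\top G_t\delta_t-2\xi_t^\top\delta_t)$.

The $\xi_t\sim\mathcal N(0,G_t)$ are independent, so $\mathbb E\|\Xi'\|_F^2\lesssim T$ and $\mathbb E\|\Xi''\|^2\lesssim d+T$. With probability at least $0.99$,

$$
\|\Xi'\|_F^2+k\|\Xi''\|^2\lesssim TD. \tag{3}
$$

Assume (3). The matrix $\Delta''=\sqrt n\,\hat\Theta''$ has rank at most $k$. Comparing the fit with $\Theta$ gives

$$
0.9\|\Delta\|_F^2\le2\big(\|\Xi'\|_F+\sqrt k\|\Xi''\|\big)\|\Delta\|_F,
$$

and so $\|\Delta\|_F\lesssim\sqrt{TD}$.

Put $\zeta=\sqrt{D/n}/\rho$, so that $J\zeta\sqrt D\le\sqrt6c_0$. Average $\hat\theta_t/\rho$ over the tasks with coefficient $\rho e_i$. The result differs from $e_i$ by $O(J\zeta)$ inside the plane and by $O(\zeta)$ outside it. For small $c_0$, there is therefore a matrix $F$ with $\|F\|\lesssim\zeta$ such that the column space of $\hat\Theta$ contains $(v,Fv)$ for every $v\in\mathbb R^2$.

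**Step 3: the fit follows the planar noise.** Adding $(v,Fv)$ to a column of $\hat\Theta$ keeps the rank at most $k$. First-order optimality in these directions gives

$$
(S_t')^{1/2}(G_t\delta_t-\xi_t)'+F^\top(G_t\delta_t-\xi_t)''=0,
$$

where $S_t'$ is the planar block of $S_t$. Since $\|(S_t')^{-1/2}\|\le J$ and $F$ has rank at most two,

$$
\|\Delta'-\Xi'\|_F\le\eta\|\Delta\|_F+J\|F\|\big(1.1\|\Delta\|_F+\sqrt2\|\Xi''\|\big)\lesssim(\eta+J\zeta)\sqrt{TD}.
$$

Choose $c_0$ and $C$ so that this is at most $\sqrt T/100$. Then $\|\delta_t'-\xi_t'\|\le0.1$ for all but at most $T/100$ tasks.

**Step 4: the regret.** Consider a small task for which $u_t$ is defined. Given the design, with probability at least $0.8$ we have $|\langle\xi_t',u_t\rangle|\le4$ and $|\langle\xi_t',iu_t\rangle|\ge0.2$. If also $\|\delta_t'-\xi_t'\|\le0.1$, then

$$
|\langle\hat\theta_t',u_t\rangle|\le\mu+\frac{4.1}{\sqrt n}\le2\mu,\qquad
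|\langle\hat\theta_t',iu_t\rangle|\ge\frac{0.1J}{\sqrt{7n}}-\mu>2\mu .
$$

The estimate has therefore turned by more than $\pi/4$.

Call a small task *lost* if, in one of the last two epochs, its planar estimate is zero or makes an angle of at least $\pi/8$ with $e_1$. The expected number of lost tasks is at least $0.9(0.79\,T/3-T/100)\ge T/5$.

An estimate at angle $\psi$ earns $\mu\,\mathbb E|z|\,\mathbb E[\cos\varphi]\cos\psi$ per round. The optimal arm corresponds to $\psi=0$, and a zero estimate earns zero. Each lost task thus costs $\Omega(\mu N)=\Omega(J\sqrt N)$. ∎

## B Proof of Theorem 2

Call an event *negligible* if its probability is at most $e^{-L/20}$. We discard polynomially many such events. The quantities whose expectations we bound have second moments polynomial in $N,T,K,L$. By Cauchy–Schwarz, discarding these events changes each expectation by at most $1/N$ when $C_0$ is large.

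Lemmas 2–5 do not require stationarity.

**Lemma 2.** Let $x_1,\dots,x_K$ each have law $\mathcal N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$. Let $x$ be one of them, selected by any rule. Fix a unit vector $v$ and a $d\times h$ matrix $U$ with orthonormal columns. Then:

(a) $\mathbb E\max_a\exp(\langle x_a,v\rangle^2/(4\kappa))\le\sqrt2K$, and hence $\mathbb E\max_a\langle x_a,v\rangle^2\lesssim\log K$.

(b) $\Pr[|\langle x,v\rangle|\le1/(4K)]\le1/4$.

(c) $\mathbb E\exp(-4\|U^\top x\|^2)\le K3^{-h}$.

(d) The event $\max_a\|U^\top x_a\|>L$ is negligible.

*Proof.* For a single arm, the quantities in (a), (b) and (c) are at most $\sqrt2$, $1/(4K)$ and $3^{-h}$. Sum over the arms, and use Jensen's inequality for the second part of (a). For (d), each $\|U^\top x_a\|^2$ is stochastically dominated by $\kappa\chi_h^2$, and $h\le L$. ∎

**Lemma 3 (Few Blind Directions).** Let $V$ be the Gram matrix of the contexts selected in one task, by any algorithm, during a fixed interval of $n\ge Ld$ rounds. Let $H$ be their blind subspace. Outside a negligible event,

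$$
\frac n{64}P_{H^\perp}\preceq V\preceq nLI .
$$

*Proof.* Iterating Lemma 2(a) over the rounds gives $\Pr[v^\top Vv>4\kappa n\log(4K)]\le e^{-n}$ for each unit $v$. A $1/4$-net of size $9^d$ then gives the upper bound.

For the lower bound we may assume $h<d$, so that $K3^{-h}\le e^{-h/2}$. Iterating Lemma 2(c) gives, for each fixed $U$,

$$
\Pr\big[\|V^{1/2}U\|_F^2\le nh/16\big]\le e^{nh/4}e^{-nh/2}=e^{-nh/4}.
$$

The matrices with orthonormal columns have a Frobenius net of radius $\sqrt{h/L}/8$ and size at most $(1+16\sqrt L)^{dh}$. Since $n\ge Ld$, every net point satisfies $\|V^{1/2}U\|_F>\sqrt{nh}/4$, except with probability $e^{-L/8}$.

Using $\|V\|\le nL$, we obtain $\|V^{1/2}U\|_F>\sqrt{nh}/8$ for all $U$. The $h$ smallest eigenvalues therefore have average at least $n/64$, and every other eigenvalue is at least this large. ∎

**Lemma 4.** Let $\hat\Theta$ be the low-rank fit on a fixed interval, with Gram matrices $V_t$. Then $\mathbb E\sum_t\|\hat\theta_t-\theta_t\|_{V_t}^2=\widetilde O(TD)$.

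*Proof.* Discretizing the two factors of a rank-$k$ matrix gives $\log|\mathcal P_0|\lesssim k(d+T)\log(NT)$. For a net point $\tilde\Theta$, write $f=\langle x,\tilde\theta_t-\theta_t\rangle$ at each observation. Sub-Gaussianity gives $\mathbb E\exp\sum(\varepsilon f/2-f^2/8)\le1$. Hence

$$
\mathbb E\max_{\mathcal P_0}\sum(4\varepsilon f-f^2)\le8\log|\mathcal P_0| .
$$

Let $\hat f$ correspond to the fit, and let $f_0$ correspond to the net point nearest $\Theta$. Optimality gives

$$
\sum\hat f^2\le2\sum(f_0^2-2\varepsilon f_0)+\sum(4\varepsilon\hat f-\hat f^2).
$$

Take expectations, and note that $\mathbb E\sum f_0^2\lesssim(\log K)/N$ by Lemma 2(a). ∎

The next lemma is the basic property of the rule of Foster et al. (2020).

**Lemma 5.** The distribution $p=p(\vartheta,H,\gamma)$ satisfies $\sum_ap_a\hat g_a\le h/\gamma$. For every arm $a$ and every $v\in H$,

$$
\langle x_a,v\rangle^2\le(h+\gamma\hat g_a)\sum_bp_b\langle x_b,v\rangle^2 .
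$$

*Proof.* Put $A=\sum_bp_b\phi_b\phi_b^\top$. The derivative of the objective toward the point mass at $a$ is nonnegative, so

$$
\|\phi_a\|_{A^{-1}}^2+\gamma\sum_bp_b\hat g_b\le h+\gamma\hat g_a .
$$

An arm with $\hat g_a=0$ gives the first claim. Cauchy–Schwarz gives the second. ∎

*Proof of Theorem 2.* Since $N_{M_0}\ge N$, there are at most $M_0$ epochs. The $\gamma_j$ are nondecreasing, and $N_j/\gamma_j=\widetilde O(\sqrt{DN})$.

For each task, draw a fresh set of contexts independent of the run. Let $g_a$ be its true gaps, and let $\hat g_a$ be its gaps under the estimate used in epoch $j$. Define

$$
e=\max_a\big(|\hat g_a-g_a|-g_a/2\big)\ge0,\qquad \mathcal E_j=\sum_t\mathbb E e .
$$

Then $\hat g_a\le\frac32g_a+e$ and $g_a\le2\hat g_a+2e$. By stationarity and Lemma 5, epoch $j$ costs at most $2N_j(Th/\gamma_j+\mathcal E_j)$. It suffices to prove that $\gamma_j\mathcal E_j=\widetilde O(T)$. For $j=1$ this follows from Lemma 2(a).

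Let $\Delta$ be the task's estimation error after epoch $j$, and let $H$ be its blind subspace in that epoch. On the fresh contexts, put

$$
\mu=\max_a|\langle x_a,P_{H^\perp}\Delta\rangle|,\qquad q=\sum_ap_a\langle x_a,P_H\Delta\rangle^2,
$$

where $p$ is the rule of epoch $j$. By Lemma 5 and the AM–GM inequality,

$$
|\langle x_a,\Delta\rangle|\le\mu+\sqrt{(h+\gamma_j\hat g_a)q}\le\tfrac38g_a+Z,
\qquad Z=\mu+\frac{h+\gamma_je}{4\gamma_{j+1}}+\gamma_{j+1}q .
$$

The new estimated gap of arm $a$ is $g_a-\langle x_a,\Delta\rangle+\max_b(\langle x_b,\Delta\rangle-g_b)$. The last maximum lies in $[-Z,Z]$, so the new value of $e$ is at most $2Z$. Therefore

$$
\gamma_{j+1}\mathcal E_{j+1}\le\tfrac12\gamma_j\mathcal E_j+\tfrac12Th+2\gamma_{j+1}\sum_t\mathbb E\mu+2\gamma_{j+1}^2\sum_t\mathbb Eq. \tag{4}
$$

Lemmas 3 and 4 give $\sum_t\mathbb E\|P_{H^\perp}\Delta\|^2=\widetilde O(T/\gamma_{j+1}^2)$. By Lemma 2(a) and Cauchy–Schwarz, $\sum_t\mathbb E\mu=\widetilde O(T/\gamma_{j+1})$.

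To bound $q$, condition on the history up to the middle of the epoch. The $n=N_j/2$ features $\phi_s=P_Hx_s$ selected afterwards are i.i.d. Work in $H$, and put

$$
\bar A=\mathbb E[\phi_s\phi_s^\top\mathbf 1\{\|\phi_s\|\le L\}],\qquad S=n\bar A+L^3I.
$$

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) says the following. For independent $h\times h$ matrices with $0\preceq Y_s\preceq RI$ and $\sum\mathbb EY_s=I$, we have $\sum Y_s\succeq I/2$ except with probability $he^{-1/(8R)}$. Apply it with

$$
Y_s=S^{-1/2}\big(\phi_s\phi_s^\top\mathbf 1\{\|\phi_s\|\le L\}+L^3I/n\big)S^{-1/2},\qquad R=2/L.
$$

Outside a negligible event, $n\bar A\preceq2\sum\phi_s\phi_s^\top+L^3I$. Let $V$ be the Gram matrix of the whole epoch. Since $\|\Delta\|\le2$,

$$
n\|P_H\Delta\|_{\bar A}^2\le4\|\Delta\|_V^2+4\|V\|\,\|P_{H^\perp}\Delta\|^2+4L^3 .
$$

Lemmas 2(d), 3 and 4 now give $\sum_t\mathbb Eq=\widetilde O(T/\gamma_{j+1}^2)$. Thus (4) reads $\gamma_{j+1}\mathcal E_{j+1}\le\frac12\gamma_j\mathcal E_j+\widetilde O(T)$, which completes the induction. ∎

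## C Proof of Theorem 3

**Lemma 6.** Outside a negligible event, each estimate in Stage 2 has error at most $2\sqrt{L/\lambda_{j-1}}$. When all $h$ estimates of task $t$ do, $P_{H_t}\theta_t\in\mathcal C_t$.

*Proof.* Write $\lambda=\lambda_{j-1}$ and $n=n_{j-1}$, and note that $d\le\lambda\le N$. The vector $v$ is determined before epoch $j-1$. By (2),

$$
\sum_sw_sr_s-\langle v,\theta_t\rangle=\sum_sw_s\varepsilon_s-\langle u_n,\theta_t\rangle,
\qquad
\|u_{s-1}\|^2-\|u_s\|^2=w_s^2(2\lambda+\|x_s\|^2).
$$

Thus $\sum w_s^2\le1/(2\lambda)$. Each $w_s$ is determined before $\varepsilon_s$, so $|\sum w_s\varepsilon_s|\le\sqrt{L/\lambda}$ except with probability $2e^{-L}$.

The decrease of $\|u\|^2$ in round $s$ is at least $\langle u_{s-1},x_s\rangle^2/(\lambda+\|x_s\|^2)$. By Lemma 2(a), Lemma 2(b) and Markov's inequality, with conditional probability at least $1/2$ we have both

$$
|\langle u_{s-1},x_s\rangle|\ge\frac{\|u_{s-1}\|}{4K}
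\qquad\text{and}\qquad
\|x_s\|^2\lesssim d\log K.
$$

In a forced round, $4K$ can be replaced by $4$. For a constant $c>0$, it follows that

$$
\mathbb E\|u_n\|^2\le\exp\Big(-\frac{c\max\{m_{j-1},n/K^2\}}{\lambda\log K}\Big)=e^{-cL^2/\log K}\le e^{-L}.
$$

Hence $\|u_n\|^2\le L/\lambda$ except with probability $Ne^{-L}$. ∎

*Proof of Theorem 3.* There are at most $2M_0$ epochs, and hence at most $M$ batches. A forced round costs $\widetilde O(\rho)$ per task. Since $d\le\sqrt N$, all forced rounds together cost $\widetilde O(T\sqrt N+T\Gamma)$.

Fix an epoch $j\ge3$ and a task, and put $\gamma=\sqrt{n_{j-2}/D}$. Write

$$
\theta=b+\beta+\Delta,\qquad \beta=P_H\theta,\qquad \Delta=P_{H^\perp}(\theta-\hat\theta).
$$

Lemmas 3 and 4 give

$$
\sum_t\mathbb E\|\Delta\|^2=\widetilde O(T/\gamma^2). \tag{5}
$$

Condition on the history before the epoch. By Lemma 6 we may assume $\beta\in\mathcal C$.

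**One round.** Index the unforced rounds by $s$. Let $v=\hat\beta-\beta$ for the current batch, so that $\|v\|\le2\omega$. Put $\mu_s=\max_a|\langle x_a,\Delta\rangle|$ and $q_s=\sum_ap_a\langle x_a,v\rangle^2$. Given the contexts, with optimal arm $a^*$, the expected regret is at most

$$
h/\gamma-\hat g_{a^*}+|\langle x_{a^*},v\rangle|+\sqrt{q_s}+2\mu_s .
$$

Lemma 5 gives $|\langle x_{a^*},v\rangle|\le h/\gamma+\hat g_{a^*}+\gamma q_s/4$. Also $\sqrt{q_s}\le1/\gamma+\gamma q_s/4$. The regret is therefore at most

$$
\frac{2h+1}{\gamma}+2\mu_s+\min\Big\{\frac{\gamma q_s}2,\ 4\omega\max_a\|P_Hx_a\|\Big\}. \tag{6}
$$

Let $\phi_s$ be the projection of the selected context onto $H$, and put $A_s=L^2I+\sum_{i\le s}\phi_i\phi_i^\top$ on $H$. Let $\tau=\tau(s)$ count the unforced rounds in earlier batches of this epoch. Call round $s$ *regular* if $\det A_{s-1}\le2\det A_\tau$. This is decided before the round.

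Outside negligible events, all projected contexts have norm at most $L$. Then $\|\phi_i\|_{A_{i-1}^{-1}}\le1$, and the matrix determinant lemma gives

$$
\sum_{i\le s}\|\phi_i\|_{A_{i-1}^{-1}}^2\le2\log\frac{\det A_s}{\det A_0}\le2h\log(1+N). \tag{7}
$$

**Regular rounds.** Theorem 1 of Abbasi-Yadkori et al. (2011) gives, except with probability $e^{-L}$ and simultaneously for all $\tau$,

$$
\Big\|\sum_{i\le\tau}\varepsilon_i\phi_i\Big\|_{A_\tau^{-1}}^2\le\log\frac{\det A_\tau}{\det A_0}+2L.
$$

Comparing the squared losses of $\hat\beta$ and $\beta$ gives

$$
\|v\|_{A_\tau}^2\le4L^2\omega^2+2\|v\|_{A_\tau}\Big(\Big\|\sum_{i\le\tau}\varepsilon_i\phi_i\Big\|_{A_\tau^{-1}}+\Big(\sum_i\mu_i^2\Big)^{1/2}\Big).
$$

Thus $\|v\|_{A_\tau}^2=\widetilde O(1+\sum_i\mu_i^2)$ in every batch.

In a regular round $A_{s-1}\preceq2A_\tau$, so $\langle\phi_s,v\rangle^2\le2\|v\|_{A_\tau}^2\|\phi_s\|_{A_{s-1}^{-1}}^2$. By (7) and Lemma 2(a),

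$$
\mathbb E\sum_{s\text{ regular}}q_s=\mathbb E\sum_{s\text{ regular}}\langle\phi_s,v\rangle^2=\widetilde O(1+n_j\|\Delta\|^2).
$$

**Other rounds.** These lie in batches during which the determinant doubles. By (7) there are $\widetilde O(1)$ such batches, each of length $\widetilde O(1+n_j/M)$. We use the second entry of the minimum in (6) for these rounds.

**Summation.** Sum (6) over rounds and tasks, and apply (5). The unforced rounds of the epoch cost

$$
\widetilde O\Big(\frac{Tn_j}{\gamma}+T\gamma+\frac{Tn_j}{M\sqrt{\lambda_{j-1}}}\Big).
$$

Since $n_j/\sqrt{n_{j-2}}=\widetilde O(\sqrt N)$, the first two terms are $\widetilde O(T\sqrt{DN})$. If $m>n_{j-1}$, then $\lambda_{j-1}=n_{j-1}/L^2$ and the third term is $\widetilde O(T\sqrt N)$. Otherwise the third term is

$$
\widetilde O\Big(T\min\Big\{\frac{K\sqrt N}{M},\ \frac NM\sqrt{\frac\rho\Gamma}\Big\}\Big).
$$

This minimum is at most $\Gamma$. Indeed, either its first entry equals $\Gamma$, or $\Gamma^3=\rho(N/M)^2$ and its second entry does. Summing over the epochs proves the theorem. ∎

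## D Proof of Theorem 4

Put

$$
\ell=\sqrt{6\log K},\qquad G=\min\big\{K\sqrt N/M,\ (\rho/\ell)^{1/3}(N/M)^{2/3}\big\},\qquad \delta=\frac{GM}{60N}.
$$

By Lemma 1, it suffices to prove a lower bound $\Omega(TG)$ when $G\ge4\sqrt N$. In this case $N\ge4M$, and the definitions give

$$
\max\Big\{\frac{N\delta^2}{K^2},\ \frac{\ell\delta^2G}{\rho},\ \frac{N\delta^4}{\rho^2}\Big\}\le\frac1{3600}. \tag{8}
$$

The third bound follows from the second and $G\ge\sqrt N$. Since $\rho^2N\ge1$, it also gives $\delta\le\rho$.

Let $\alpha=\arcsin(\delta/\rho)$. For $s\in\{\pm1\}^T$, set $\theta_t=(\rho e^{is_t\alpha},0)$. The matrix $\Theta$ has rank at most two.

Fix $4M$ disjoint intervals, called *windows*, each of length $\lfloor N/(4M)\rfloor\ge N/(8M)$. Assign one window to each task, in a way that does not depend on $s$. Outside its window, a task sees the $K$-gon (1). Inside its window, its odd arms are $(z,y)$ and its even arms are $(\bar z,y)$. Every context has law $\mathcal N(0,I_d)$.

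We may assume that the expected regret is at most $TG$ on all these instances, since otherwise we are done.

The *record* of task $t$ consists of the player's random seed, the contexts and rewards of all tasks before $t$'s window, and all contexts inside that window. Let $P_{s,t}$ be its law. Let $s^t$ denote $s$ with coordinate $t$ flipped.

**Lemma 7.** For every assignment of windows, the average of $\operatorname{TV}(P_{s,t},P_{s^t,t})$ over $s$ and $t$ is at most $1/8$.

*Proof.* Consider a polygon round of task $t$. Write the selected vertex as $w=|z|e^{i(s_t\alpha+\varphi)}$, and let $g$ be its regret. Some vertex lies within angle $\pi/K$ of $\theta_t$, so

$$
g\ge\rho|z|\big(\cos(\pi/K)-\cos\varphi\big).
$$

We also have $\sin^2(s_t\alpha+\varphi)\le2\sin^2\alpha+4(1-\cos\varphi)$. Combining these gives

$$
(\operatorname{Im}w)^2\le|z|^2\Big(\frac{2\delta^2}{\rho^2}+\frac{2\pi^2}{K^2}\Big)+\frac{4|z|g}{\rho}.
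$$

Use this when $|z|\le\ell$, and use $(\operatorname{Im}w)^2\le|z|^2$ otherwise. We have $\mathbb E|z|^2=2$ and $\mathbb E[|z|^2\mathbf 1\{|z|>\ell\}]=(\ell^2+2)e^{-\ell^2/2}\le4/K^2$. Hence

$$
\mathbb E(\operatorname{Im}w)^2\le\frac{4\delta^2}{\rho^2}+\frac{44}{K^2}+\frac{4\ell}{\rho}\,\mathbb Eg .
$$

Flipping $s_t$ changes only the mean rewards of task $t$, each by $2\delta|\operatorname{Im}w|$. All rewards of task $t$ in its record come from polygon rounds. By the chain rule, $\operatorname{KL}(P_{s,t}\,\|\,P_{s^t,t})$ is the sum of $2\delta^2\,\mathbb E(\operatorname{Im}w)^2$ over those rounds. By (8), its average is at most

$$
\frac{8N\delta^4}{\rho^2}+\frac{88N\delta^2}{K^2}+\frac{8\ell\delta^2G}{\rho}\le\frac{104}{3600}<\frac1{32}.
$$

Pinsker's and Jensen's inequalities finish the proof. ∎

Call a window *cut* if one of its rewards is revealed before its last action is chosen. Let $E_t$ be the event that task $t$'s window is not cut.

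**Lemma 8.** For some assignment, the average of $\Pr_s[E_t]$ over $s$ and $t$ is at least $1/2$.

*Proof.* At most $M-1$ windows are cut in any run.

For an $M$-batch algorithm, assign the same window $j$ to every task. Whether it is cut is decided before it begins. The probability that it is cut is therefore the same as in a run with polygon contexts throughout. Averaging over $j$ in that run gives a window that is cut with average probability at most $1/4$.

Now suppose that the player may request rewards at arbitrary moments and that $T\ge4M$. Spread the tasks evenly over the windows. Each window receives at most $T/(2M)$ tasks, so in every run at least half of the tasks have an uncut window. ∎

*Proof of Theorem 4.* Use the assignment from Lemma 8. The record of task $t$ determines $E_t$, and on $E_t$ it determines all actions in the window.

Fix a round of that window. Let $B^\pm$ be the event that $E_t$ holds, $|\operatorname{Im}z|\ge0.1$, and the selected arm has imaginary part of sign $\pm$. On $B^{-s_t}$, the regret of this round is at least $0.2\delta$. Since $\Pr[|\operatorname{Im}z|<0.1]\le0.08$,

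$$
P_{s,t}(B^{-s_t})+P_{s^t,t}(B^{s_t})\ge\Pr\nolimits_s[E_t]-0.08-\operatorname{TV}(P_{s,t},P_{s^t,t}).
$$

Average over $s$ and $t$, and apply Lemmas 7 and 8. The mean regret per task and window round is at least $0.1\delta(0.5-0.08-0.125)\ge\delta/40$. For some $s$, the total expected regret is therefore at least

$$
T\cdot\frac N{8M}\cdot\frac\delta{40}=\Omega(TG).
$$

Finally, $G\ge\Gamma/\ell^{1/3}$, which proves the theorem. ∎
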